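\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=1.1in]{geometry}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\avg}{avg}
\def\HH{{\rm H}} \def\F{{\rm F}} \def\UI{{\rm ui}}
\def\rma{{\rm a}} \def\rmb{{\rm b}} \def\rmc{{\rm c}} \def\rme{{\rm e}} \def\ii{{\rm i}}
\def\bbC{\mathbb{C}} \def\bbR{\mathbb{R}}
\def\cA{\mathcal{A}} \def\cD{\mathcal{D}} \def\cR{\mathcal{R}} \def\scrB{\mathscr{B}}
\def\bE{\mathbf{E}} \def\bF{\mathbf{F}} \def\bG{\mathbf{G}} \def\bH{\mathbf{H}}
\def\bM{\mathbf{M}} \def\bR{\mathbf{R}} \def\bS{\mathbf{S}} \def\bT{\mathbf{T}}
\def\bh{\mathbf{h}} \def\br{\mathbf{r}} \def\bs{\mathbf{s}} \def\bXi{\boldsymbol{\Xi}}
\def\ud{\underline{\delta}} \def\wtd{\widetilde} \def\what{\widehat}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
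\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{A Spectral-Norm Perturbation Theorem\\ of Stewart's Type for Joint Block SVD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper develops a spectral-norm perturbation theory for a family of matrices that are block diagonalized by one pair of unitary matrices. A perturbed family usually has no such decomposition, and the least-squares one takes its place. Let $\delta>0$ be the Frobenius-norm separation of the blocks, $d$ the number of rows and columns outside the last block, and $\|\bE\|_2$ the spectral norm of the stacked perturbations. If $(1+\ln d)^4\|\bE\|_2/\delta$ is below an absolute constant, then the least-squares problem has exactly one stationary decomposition in a spectral-norm neighborhood of fixed radius. It is a local minimizer and lies within $36(1+\ln d)\|\bE\|_2/\delta$ of the original one. The norms of the matrices, their number, and the number of blocks do not enter. For two blocks, one logarithm in the hypothesis suffices for existence. For an $r\times r$ leading block and small rotations, the dimension-free factor $\pi/2$ known for one matrix becomes $(\frac12+o(1))\ln r$ for two or more, and this is optimal. In the same setting, the best factor for every unitarily invariant norm is determined up to absolute constants.
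\end{abstract}

\section{Introduction}\label{sec:intro}
Stewart \cite[Theorem~6.4]{stew} proved that a block diagonal form of a matrix under unitary equivalence survives a small perturbation, provided the singular values of the two blocks are separated. He measured the off-diagonal perturbation in the Frobenius norm. Li, Truhar, and Zhang \cite{ltz} showed that any unitarily invariant norm can be used instead at the price of a factor $\pi/2$, where equivalence of norms would cost the square root of the block size. Their argument reduces two coupled Sylvester equations to a single one with Hermitian coefficients, and so it is tied to having only one matrix. We ask what the price is when several matrices must be decomposed by the same unitary matrices. This is the situation in simultaneous SVD \cite{mamu}, in joint SVD-type block diagonalization \cite{lwy}, and, for Hermitian matrices, in the joint diagonalization used for blind source separation \cite{caso}.

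Let $\bG=(G_1,\ldots,G_N)$ be a family in $\bbC^{m\times n}$. Suppose that $U=[U_1,\ldots,U_t]$ and $V=[V_1,\ldots,V_t]$ are unitary, $t\ge2$, and
\begin{equation}\label{eq:decomp}
U^{\HH}G_\ell V=\diag(G_{\ell,1},\ldots,G_{\ell,t}),\qquad G_{\ell,i}\in\bbC^{m_i\times n_i},\quad 1\le\ell\le N.
\end{equation}
The separation $\delta\ge0$ of the blocks and the size parameter $d$ are given by
\begin{subequations}\label{eq:delta-d}
\begin{align}
\delta^2&=\min_{i<j}\ \min_{\|X\|_{\F}^2+\|Y\|_{\F}^2=1}\ \sum_{\ell=1}^N
 \Big(\|XG_{\ell,i}-G_{\ell,j}Y\|_{\F}^2+\|YG_{\ell,i}^{\HH}-G_{\ell,j}^{\HH}X\|_{\F}^2\Big),\label{eq:delta}\\
d&=(m-m_t)+(n-n_t).
\end{align}
\end{subequations}
Thus $\delta$ is the smallest singular value of an explicit linear operator. Stewart's setting is $N=1$, $t=2$, $m_1=n_1=r$. There $d=2r$, and $\delta$ is his gap between singular values \cite[Corollary~2.2]{ltz}.

Now let $G_\ell$ be perturbed to $\wtd G_\ell=G_\ell+E_\ell$. By the spectral norm of the family $\bE=(E_\ell)$ we mean
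\[
\|\bE\|_2=\max\big\{\|[E_1,\ldots,E_N]\|_2,\ \|[E_1^{\HH},\ldots,E_N^{\HH}]\|_2\big\}.
\]
We look for unitary $\check U$ and $\check V$, partitioned like $U$ and $V$, that decompose the perturbed family. When $t=2$, we put $\bE_{ij}=(U_i^{\HH}E_\ell V_j)_\ell$ and
\begin{equation}\label{eq:two}
\ud=\delta-\|\bE_{11}\|_2-\|\bE_{22}\|_2,\qquad \varepsilon=\max\{\|\bE_{12}\|_2,\|\bE_{21}\|_2\}.
\end{equation}
We also merge the $m_1$ canonical angles between $\cR(U_1)$ and $\cR(\check U_1)$ and the $n_1$ between $\cR(V_1)$ and $\cR(\check V_1)$ into one list $\theta_1\ge\cdots\ge\theta_d$. For a single matrix, the spectral-norm result reads as follows.

\begin{theorem}[{\cite[Corollary~4.2(i)]{ltz}}]\label{thm:ltz}
Let $N=1$, $t=2$, and $m_1=n_1$. If $\ud>0$ and $\varepsilon/\ud<1/\pi$, then there are unitary $\check U,\check V$ such that $\check U^{\HH}\wtd G_1\check V$ is block diagonal and $\tan\theta_1\le\pi\varepsilon/\ud$.
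\end{theorem}

To first order in $\varepsilon/\ud$, the bound in \cite{ltz} is $(\pi/2)\varepsilon/\ud$. For $N\ge2$, an arbitrarily small perturbation can destroy \eqref{eq:decomp}. The standard remedy is to minimize
\begin{equation}\label{eq:f}
f(\check U,\check V)=\sum_{\ell=1}^N\sum_{i\ne j}\|\check U_i^{\HH}\wtd G_\ell\check V_j\|_{\F}^2
\end{equation}
over unitary pairs. We call a pair {\em stationary\/} if it is a critical point of $f$, and {\em exact\/} if $f=0$ there. Two pairs are {\em equivalent\/} if they have the same subspaces $\cR(\check U_i)$ and $\cR(\check V_i)$; $f$ does not distinguish between them.

A direct analysis of \eqref{eq:f} meets two obstacles. First, the linearized problem is an overdetermined system of Sylvester equations with noncommuting coefficients. Passing through the Frobenius norm bounds its solution only by a multiple of $\sqrt d\,\|\bE\|_2/\delta$. Second, the residual does not vanish, so the nonlinear terms contain the matrices $G_\ell$ themselves, and estimating them term by term brings in $\|\bG\|_2/\delta$. We overcome both and prove the following.
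\begin{enumerate}[1)]
\item For any $N$ and $t$, if $(1+\ln d)^4\|\bE\|_2/\delta$ is below an absolute constant, then up to equivalence $f$ has exactly one stationary pair within a fixed spectral-norm distance of $(U,V)$. It is a local minimizer, and its distance is at most $36(1+\ln d)\|\bE\|_2/\delta$ (Theorem~\ref{thm:main}).
\item For $t=2$ and $\ud>0$, put $\Lambda=1+\frac12\ln(4d)$. A local minimizer with $\theta_1<\pi/8$ exists once $\Lambda\varepsilon/\ud\le0.3$. Every stationary pair with $\theta_1\le\pi/8$ satisfies $\theta_1\le(1+O(\theta_1^2))\Lambda\varepsilon/\ud$, along with a bound in each unitarily invariant norm (Theorem~\ref{thm:two}).
\item For $t=2$, $m_1=n_1=r$, and any $N\ge2$, the factor $\frac12\ln r$ is asymptotically optimal, and the factor for each unitarily invariant norm is optimal up to an absolute constant (Theorem~\ref{thm:sharp}). The smallest perturbation that can turn an exact pair continuously through a right angle has size $(\pi+o(1))\delta/\ln r$ (Theorem~\ref{thm:critical}).
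\end{enumerate}
We do not know the best power of the logarithm in the hypothesis of item 1), but it is at least one (Remark~\ref{rk:need}).

Earlier perturbation theory for several matrices concerns decompositions by congruence. Cardoso \cite{card} found the first-order change of a least-squares joint diagonalizer, and Afsari \cite{afsa} gave a first-order analysis without orthogonality. Cai and Li \cite{cali} bounded the error of an approximate joint block diagonalizer in terms of the Frobenius norms of the perturbation and the residual. They allow nonunitary transformations, which we do not, and they require indivisible blocks, which we do not. The analysis of randomized joint diagonalization by He and Kressner \cite{hekr} is also in the Frobenius norm.

Our tools come from elsewhere. That a spectral gap yields exponential concentration and a logarithmic diameter goes back to Gromov and Milman \cite{grmi} and Alon and Milman \cite{almi}. Matrix versions are the $L_p$ Poincar\'e inequalities of Huang and Tropp \cite{hutr}, Junge and Wang \cite{juwa}, and Gao, Junge, Xu, and Zhang \cite{gjxz}. A logarithmic upper bound for {\em consistent linear\/} systems of commutator equations belongs to that circle of ideas, and we do not claim it as new. We also adapt Moser's iteration \cite{mose}, Caccioppoli's inequality, the notion of a Sobolev multiplier \cite{mash}, and minimization in a ball as used for harmonic maps \cite{hkw}.

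The plan is as follows. Section~\ref{sec:prelim} contains the linear estimates. Section~\ref{sec:main} proves the two perturbation theorems. Section~\ref{sec:disc} shows how sharp they are and specializes them, and Section~\ref{sec:concl} concludes.

\medskip\noindent
{\bf Notation}.
$X^{\HH}$, $\cR(X)$, and $\sigma_j(X)$ are the conjugate transpose, the column space, and the $j$th largest singular value of $X$ (zero if $j$ is too large), and $[X,Y]=XY-YX$ for square matrices in commutator expressions. A unitarily invariant norm $\|\cdot\|_{\UI}$ is taken to apply to matrices of all sizes, and $\Phi(x)=\|\diag(x)\|_{\UI}$. Bold capitals are families of $N$ matrices, and operations on them are memberwise. We write $\langle\bS,\bT\rangle=\sum_\ell\tr(S_\ell^{\HH}T_\ell)$ and $\|\bS\|_{\F}^2=\langle\bS,\bS\rangle$, and likewise for single matrices. Once an orthonormal basis is fixed, $\bs_{ab}\in\bbC^N$ collects the $(a,b)$ entries of $\bS$, and $|\bs_{ab}|$ is its Euclidean length. $C$ is an absolute constant that may change from line to line.

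\section{Preliminaries}\label{sec:prelim}
We put the problem in Hermitian form and prove three lemmas. Lemma~\ref{lm:rules} gives rules for the norms we will use, Lemma~\ref{lm:linear} is the key estimate for the linearized problem, and Lemma~\ref{lm:seq} concerns sequences.

Let
\[
H_\ell=\begin{bmatrix}0&G_\ell\\ G_\ell^{\HH}&0\end{bmatrix},\quad
F_\ell=\begin{bmatrix}0&E_\ell\\ E_\ell^{\HH}&0\end{bmatrix},\quad
P_i=\begin{bmatrix}U_iU_i^{\HH}&0\\0&V_iV_i^{\HH}\end{bmatrix}.
\]
The projectors $P_i$ commute with every $H_\ell$, $\rank(I-P_t)=d$, and $\|\bF\|_2=\|\bE\|_2$. For a matrix $W$ of order $m+n$, put $\cD(W)=\sum_iP_iWP_i$ and $W^\circ=W-\cD(W)$. Averaging over the $2^t$ matrices $J=\sum_i\pm P_i$ gives
\begin{equation}\label{eq:avg}
\cD(W)=\avg_J JWJ,\qquad \avg_J\langle[J,W_1],[J,W_2]\rangle=2\langle W_1^\circ,W_2^\circ\rangle .
\end{equation}
Let $\cA$ be the algebra of all $\diag(X,Y)$ with $X\in\bbC^{m\times m}$ and $Y\in\bbC^{n\times n}$, and let $\cA^\circ=\{W\in\cA:\cD(W)=0\}$. Define
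\[
\partial W=[\bH,W],\qquad \partial^*\bS=\sum_\ell[H_\ell,S_\ell],\qquad \Delta=\partial^*\partial .
\]
The operator $\partial$ obeys the product rule and commutes with $\cD$, and $\partial^*$ is its adjoint. Moreover $\Delta$ maps $\cA^\circ$ into itself. Read block by block, \eqref{eq:delta} says that
\begin{equation}\label{eq:gap}
\|\partial W\|_{\F}\ge\delta\|W\|_{\F}\quad\mbox{for $W\in\cA^\circ$};
\end{equation}
the blocks with $i>j$ are covered by taking conjugate transposes. Finally, if $K$ is Hermitian with eigenvalues $x_a$ and $g_1,g_2$ are real functions, then in an eigenbasis of $K$
\begin{equation}\label{eq:chain}
\langle[\bS,g_1(K)],[\bS,g_2(K)]\rangle=\sum_{a,b}\big(g_1(x_a)-g_1(x_b)\big)\big(g_2(x_a)-g_2(x_b)\big)|\bs_{ab}|^2 .
\end{equation}

In the next two lemmas we scale so that $\delta=1$. For matrices and families of order $m+n$, define
\begin{align*}
\|W\|_{\rme}&=\big(\|\partial W\|_{\F}^2+\|W\|_{\F}^2\big)^{1/2}, &
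\|\bS\|_{\rma}&=\max_{\|W\|_{\rme}=1}\max\{\|\bS W\|_{\F},\|W\bS\|_{\F}\},\\
\|K\|_{\rmb}&=\|K\|_2+\|\partial K\|_{\rma}, &
\|X\|_{\rmc}&=\max_{\|W_1\|_{\rme}=\|W_2\|_{\rme}=1}|\tr(W_1XW_2)|.
\end{align*}
The last three will measure residuals, rotations, and right-hand sides, respectively. Note that $\|W^{\HH}\|_{\rme}=\|W\|_{\rme}$.

\begin{lemma}\label{lm:rules}
The following statements hold.
\begin{enumerate}[{\rm (a)}]
\item $\|KW\|_{\rme}\le\|(\partial K)W\|_{\F}+\|K\|_2\|W\|_{\rme}\le\|K\|_{\rmb}\|W\|_{\rme}$, and $\|WK\|_{\rme}\le\|K\|_{\rmb}\|W\|_{\rme}$;
\item $\max\{\|K\bS\|_{\rma},\|\bS K\|_{\rma}\}\le\|K\|_{\rmb}\|\bS\|_{\rma}$ and $\|KL\|_{\rmb}\le\|K\|_{\rmb}\|L\|_{\rmb}$;
\item $\|\partial^*\bS\|_{\rmc}\le2\|\bS\|_{\rma}$ and $\|\sum_\ell S_\ell T_\ell\|_{\rmc}\le\|\bS\|_{\rma}\|\bT\|_{\rma}$;
\item $\|\bS\|_{\rma}\le\|\bS\|_2$, $\|\cD(\bS)\|_{\rma}\le\|\bS\|_{\rma}$, and $\|\bS^\circ\|_{\rma}\le2\|\bS\|_{\rma}$.
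\end{enumerate}
\end{lemma}

\begin{proof}
Item (a) follows from the product rule, and it gives the first part of (b). It also shows that, for $\|W\|_{\rme}=1$, both $\|\partial(KL)W\|_{\F}$ and $\|W\partial(KL)\|_{\F}$ are at most
$\|\partial K\|_{\rma}\|L\|_2+\|K\|_2\|\partial L\|_{\rma}+\|\partial K\|_{\rma}\|\partial L\|_{\rma}$.
This gives the second part. For (c), apply the Cauchy--Schwarz inequality to
\[
\tr(W_1(\partial^*\bS)W_2)=-\sum_\ell\tr(W_1S_\ell[H_\ell,W_2])-\sum_\ell\tr(S_\ell W_2[H_\ell,W_1])
\]
and to $\sum_\ell\tr\big((W_1S_\ell)(T_\ell W_2)\big)$. The first part of (d) holds because $\|W\|_{\F}\le\|W\|_{\rme}$. The rest follows from \eqref{eq:avg}, item (b), and $\|J\|_{\rmb}=1$.
\end{proof}

The normal equations of the coupled Sylvester system in \eqref{eq:delta} have $\Delta$ as their operator. The next lemma bounds its inverse.

\begin{lemma}\label{lm:linear}
Let $\delta=1$ and $\lambda=1+\ln d$. If $K\in\cA^\circ$ is Hermitian or skew-Hermitian, then
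\[
\|K\|_2\le7\lambda\|\Delta K\|_{\rmc},\qquad \|K\|_{\rmb}\le32\lambda^2\|\Delta K\|_{\rmc}.
\]
\end{lemma}

\begin{proof}
Multiplying by $\ii$ if necessary, we may assume that $K$ is Hermitian. Put $\eta=\|\Delta K\|_{\rmc}$ and $\Pi=I-P_t$. We have $K=\Pi K+(P_tK)\Pi$, $\|\Pi\|_{\rme}=\sqrt d$, and $\|P_tK\|_{\rme}\le\|K\|_{\rme}$. By \eqref{eq:gap},
$\|K\|_{\rme}^2\le2\tr((\Delta K)K)\le4\eta\sqrt d\,\|K\|_{\rme}$, so
\begin{equation}\label{eq:base}
\|K\|_{\rme}\le4\eta\sqrt d .
\end{equation}

Let $q\ge2$ be an integer and $\psi(x)=x|x|^{q-1}$. For real $x$ and $y$,
\begin{align}
(x^q-y^q)^2\le(\psi(x)-\psi(y))^2&\le q\,(x-y)(x^{2q-1}-y^{2q-1}),\label{eq:sc1}\\
(x-y)(x^{2q-1}-y^{2q-1})&\le2(\psi(x)-\psi(y))^2.\label{eq:sc2}
\end{align}
Indeed, \eqref{eq:sc1} follows by writing $\psi(x)-\psi(y)=\int_y^xq|\tau|^{q-1}d\tau$ and using the Cauchy--Schwarz inequality and $q^2/(2q-1)\le q$. For \eqref{eq:sc2}, use $xy^{2q-1}+yx^{2q-1}\ge2|xy|^q$ if $xy\ge0$, and bound the left side by $2(x^{2q}+y^{2q})$ if $xy<0$.

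Put $Y=\psi(K)\in\cA$. Since $K=K^\circ$, we get from \eqref{eq:avg}, \eqref{eq:chain}, \eqref{eq:sc2}, and \eqref{eq:gap} that
\[
\|K^q\|_{\F}^2=\tfrac12\avg_J\langle[J,K],[J,K^{2q-1}]\rangle\le\avg_J\|[J,Y]\|_{\F}^2=2\|Y^\circ\|_{\F}^2\le2\|\partial Y\|_{\F}^2 .
\]
Together with \eqref{eq:chain} and \eqref{eq:sc1}, this gives
\[
\|K^q\|_{\rme}^2\le3\|\partial Y\|_{\F}^2\le3q\langle\partial K,\partial(K^{2q-1})\rangle=3q\tr\big(K^q(\Delta K)K^{q-1}\big)\le3q\eta\|K^q\|_{\rme}\|K^{q-1}\|_{\rme}.
\]
By induction from \eqref{eq:base}, $\|K\|_2^q\le\|K^q\|_{\rme}\le\frac43\sqrt d\,(3q\eta)^q$ for all $q\ge1$. Taking $q=\lfloor\lambda\rfloor>\ln d$ yields $\|K\|_2\le4\sqrt e\,\lambda\eta\le\nu:=7\lambda\eta$. This is the first bound.

For the second bound, put $y(W)=\|(\partial K)W\|_{\F}$. We claim that for $k=0,1,2,\ldots$ and all $W$,
\begin{equation}\label{eq:induct}
y(W)\le3k\nu\|W\|_{\rme}+3^{-k}\|\partial K\|_{\F}\|W\|_{\F}.
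\end{equation}
This is clear for $k=0$. Assume it for some $k$, and abbreviate $a=3k\nu$ and $b=3^{-k}\|\partial K\|_{\F}$. Let $\|W\|_{\rme}=1$ and $y=y(W)$. The product rule gives
\[
y^2=\langle\partial K,\partial(KWW^{\HH})\rangle-\langle\partial K,K(\partial W)W^{\HH}\rangle-\langle\partial K,KW\partial(W^{\HH})\rangle .
\]
The three terms are at most $\eta\|KW\|_{\rme}$, $\nu y$, and $y(KW)$ in modulus; for the last one we use that the members of $\partial K$ are skew-Hermitian. By Lemma~\ref{lm:rules}(a), $\|KW\|_{\rme}\le y+\nu$. Applying the induction hypothesis to $KW$ and using $\eta\le\nu$, we obtain
\[
y^2\le(a+2\nu)y+(a+\nu)\nu+b\nu\|W\|_{\F}.
\]
Either $y\le a+3\nu$, or division by $y>a+3\nu$ gives $y\le a+3\nu+\frac b3\|W\|_{\F}$. This proves \eqref{eq:induct} for $k+1$.

Take $k=\lfloor\lambda\rfloor$, so that $3^{-k}\sqrt d\le1$. By \eqref{eq:base}, $y(W)\le(21\lambda^2+4)\eta\|W\|_{\rme}$. Since $\|W\partial K\|_{\F}=y(W^{\HH})$, we conclude that $\|K\|_{\rmb}\le(7\lambda+21\lambda^2+4)\eta\le32\lambda^2\eta$.
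\end{proof}

If $K$ commuted with $\partial K$, then $y(KW)\le\nu y(W)$, and one step of the last argument would suffice; that is the usual proof of Caccioppoli's inequality. The induction \eqref{eq:induct} makes up for the lack of commutativity.

For the bounds in a general unitarily invariant norm we need three numbers. Let $s\ne0$ and $y$ range over nonnegative nonincreasing vectors in $\bbR^d$, let $z(s)$ be the vector with entries $z_k=\sum_{j=k}^ds_j/j$, and define
\begin{equation}\label{eq:kappa}
\begin{gathered}
\alpha_d=\max\Big\{\frac{\Phi(y)}{\Phi(s)}:\ \sum_{j\le k}y_j^2\le\sum_{j\le k}s_j^2\ \mbox{ for all $k$}\Big\},\qquad
\beta_d=\max\frac{\Phi(z(s))}{\Phi(s)},\\
\kappa_d=\max\{\alpha_d,\beta_d\}.
\end{gathered}
\end{equation}
The averaging step in the next proof is familiar from rearrangement inequalities for Sobolev functions; see, e.g., \cite{mami}.

\begin{lemma}\label{lm:seq}
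Let $x,s\in\bbR^d$ be nonnegative and nonincreasing, and extend them by zeros. If
$\sum_{j\le k}(x_j-x_{k+1})^2\le S_k:=\sum_{j\le k}s_j^2$ for all $k\ge1$, then $\Phi(x)\le5\kappa_d\Phi(s)$.
\end{lemma}

\begin{proof}
Let $\bar x_k=(x_1+\cdots+x_k)/k$ and $\bar s_k=\sqrt{S_k/k}$. The hypothesis gives $\bar x_k-x_{k+1}\le\bar s_k$, that is, $\bar x_k-\bar x_{k+1}\le\bar s_k/(k+1)$. Also $\bar x_k\to0$, $\sqrt{S_i}-\sqrt{S_{i-1}}\le s_i/\sqrt i$, and $\sum_{j\ge i}j^{-1/2}(j+1)^{-1}\le2/\sqrt i$. Hence
\[
x_k\le\bar x_k\le\sum_{j\ge k}\frac1{\sqrt j\,(j+1)}\Big(\sqrt{S_k}+\sum_{i=k+1}^j\frac{s_i}{\sqrt i}\Big)\le2\bar s_k+2z_k .
\]
Put $y_j=\max\{x_j-2z_j,0\}$ and fix $k$. Both $\bar s_j$ and $z_j$ are nonincreasing. Therefore $y_j\le2\bar s_k$ for $j>k$, and $y_j\le x_j-x_{k+1}+2\bar s_k$ for $j\le k$. So any $k$ entries of $y$ have Euclidean length at most $3\sqrt{S_k}$, and $\Phi(x)\le\Phi(y)+2\Phi(z(s))\le(3\alpha_d+2\beta_d)\Phi(s)$.
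\end{proof}

\section{Main Results}\label{sec:main}
We identify a pair $(\check U,\check V)$ with the unitary matrix $Q=\diag(\check UU^{\HH},\check VV^{\HH})\in\cA$. Then
\begin{gather*}
\|Q-I\|_2=\max\{\|\check U-U\|_2,\|\check V-V\|_2\},\\
f(Q)=\tfrac12\|\bM^\circ\|_{\F}^2\quad\mbox{with}\quad\bM=Q^{\HH}(\bH+\bF)Q .
\end{gather*}
The matrices equivalent to $Q$ are $QD$ with $D=\cD(D)\in\cA$ unitary. Along a curve $Q(\tau)$ with $Z=Q^{\HH}\,dQ/d\tau$,
\begin{equation}\label{eq:deriv}
\frac{df}{d\tau}=\langle\bM^\circ,[\bM,Z]\rangle=\tr\Big(Z\sum_\ell[M_\ell^\circ,\cD(M_\ell)]\Big).
\end{equation}
The last sum is a skew-Hermitian element of $\cA$, so $Q$ is stationary if and only if
\begin{equation}\label{eq:stat}
\sum_\ell[\cD(M_\ell),M_\ell^\circ]=0 .
\end{equation}

Let $\scrB$ be the real space of skew-Hermitian matrices in $\cA^\circ$. If $\delta>0$, then $\Delta$ is a bijection of $\scrB$ by \eqref{eq:gap}, and
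\begin{equation}\label{eq:K1}
K_1=-\Delta^{-1}\partial^*\bF^\circ
\end{equation}
is the least-squares solution in $\scrB$ of the coupled Sylvester equations $\partial K=-\bF^\circ$. We parametrize rotations by
\[
u(K)=K+(I+K^2)^{1/2}=I+K+\tfrac12K^2-\tfrac18K^4+\cdots .
\]
If $K\in\scrB$ and $\|K\|_2<1$, then $u(K)\in\cA$ is unitary with inverse $u(-K)$.

Like Stewart, we obtain a solution from a fixed-point argument. The difference lies in the norm on $\scrB$.

\begin{lemma}\label{lm:exist}
Let $\delta=1$, $\lambda=1+\ln d$, and $\zeta=\|\bF\|_2$. If $\lambda^4\zeta$ is below a sufficiently small absolute constant, then there is $K\in\scrB$ such that $Q_0=u(K)$ is stationary and
\[
\|K\|_2\le35\lambda\zeta,\qquad \|K-K_1\|_2\le C\lambda^5\zeta^2,\qquad \|Q_0^{\HH}(\bH+\bF)Q_0-\bH\|_{\rma}\le C\lambda^2\zeta .
\]
\end{lemma}

\begin{proof}
For $Q=u(K)$ we have $\bM=\bH+\bS$, where $\bS=\partial K+\bF+\bXi$ and
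\[
\bXi=(u(-K)-I)\,\partial(u(K)-I)+\partial(u(K)-I-K)+\big(u(-K)\bF u(K)-\bF\big).
\]
Since $\cD(\bM)=\bH+\cD(\bS)$ and $\bM^\circ=\bS^\circ=\partial K+\bF^\circ+\bXi^\circ$, equation \eqref{eq:stat} becomes
\begin{equation}\label{eq:fixed}
K=K_1-\Delta^{-1}\phi(K),\qquad \phi(K)=\partial^*\bXi^\circ+\sum_\ell[\cD(S_\ell),S_\ell^\circ].
\end{equation}
The members of $\bS$ and $\bXi$ are Hermitian and have the same two zero diagonal blocks as $H_\ell$. Hence $\phi(K)\in\scrB$.

Put $\rho=160\lambda^2\zeta$, so that $\zeta\le\rho\le1/2$, and consider the ball $\|K\|_{\rmb}\le\rho$ in $\scrB$. The norm $\|\cdot\|_{\rmb}$ is submultiplicative and the Taylor coefficients of $u$ are at most $1$ in modulus. So in this norm $u(\pm K)-I$ is bounded by $C\rho$ and has Lipschitz constant $C$, while $u(K)-I-K$ is bounded by $C\rho^2$ and has Lipschitz constant $C\rho$. By Lemma~\ref{lm:rules}(b,d), in the norm $\|\cdot\|_{\rma}$ the family $\bXi$ is bounded by $C\rho^2$ with Lipschitz constant $C\rho$, and $\bS$ is bounded by $C\rho$ with Lipschitz constant $C$. Lemma~\ref{lm:rules}(c,d) now gives, for $K$ and $\what K$ in the ball,
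\[
\|\phi(K)\|_{\rmc}\le C\rho^2,\qquad \|\phi(K)-\phi(\what K)\|_{\rmc}\le C\rho\|K-\what K\|_{\rmb},\qquad \|\partial^*\bF^\circ\|_{\rmc}\le4\zeta .
\]
If $\lambda^4\zeta$ is small enough, then $C\rho^2\le\zeta$ and $32\lambda^2C\rho\le1/2$. By the second bound of Lemma~\ref{lm:linear}, the map $K\mapsto K_1-\Delta^{-1}\phi(K)$ is then a contraction of the ball into itself. Its fixed point satisfies $\|\Delta K\|_{\rmc}\le5\zeta$, $\|\Delta(K-K_1)\|_{\rmc}\le C\rho^2$, and $\|\bS\|_{\rma}\le C\rho$. The first bound of Lemma~\ref{lm:linear} completes the proof.
\end{proof}

The contraction gives uniqueness only in a ball of the norm $\|\cdot\|_{\rmb}$. The next lemma excludes all other stationary pairs in a spectral-norm ball of fixed radius.

\begin{lemma}\label{lm:unique}
There is an absolute constant $\rho_0\in(0,1/2]$ with the following property. Let $\delta=1$, let $Q_0$ be stationary, and suppose that $\bM=Q_0^{\HH}(\bH+\bF)Q_0=\bH+\bS$ with $\|\bS\|_{\rma}\le\rho_0$. If $Q\in\cA$ is unitary, is not equivalent to $Q_0$, and satisfies $\|Q-Q_0\|_2\le\rho_0/3$, then $f(Q)>f(Q_0)$ and $Q$ is not stationary.
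\end{lemma}

\begin{proof}
The matrix $\cD(Q_0^{\HH}Q)$ is within $\rho_0/3$ of $I$, so its unitary polar factor $D$ is within $2\rho_0/3$ of $I$. Then $T=Q_0^{\HH}QD^{\HH}$ satisfies $\|T-I\|_2\le\rho_0$, and $\cD(T)$ is Hermitian. Thus $K=(T-T^{\HH})/2$ lies in $\scrB$ and $\|K\|_2\le\rho_0$. The Hermitian part of $T$ is positive definite with square $I+K^2$, so $T=u(K)$. Hence $Q$ is equivalent to $Q_0u(K)$, and $K\ne0$.

It suffices to show that $f(Q_0u(\tau K))$ has a positive derivative for $0<\tau\le1$. Rescaling $K$, we need only treat $\tau=1$. By \eqref{eq:deriv}, the derivative there is
\begin{equation}\label{eq:split}
\langle(\what\bM-\bM)^\circ,[\what\bM,Z]\rangle+\langle\bS^\circ,[\what\bM,Z]\rangle,
\end{equation}
where $\what\bM=T^{\HH}\bM T$ and $Z=K(I+K^2)^{-1/2}$. The product rule gives $\|K^j\|_{\rme}\le j\rho_0^{j-1}\|K\|_{\rme}$. So $T-I$ and $Z$ differ from $K$ by at most $C\rho_0\|K\|_{\rme}$ in the norm $\|\cdot\|_{\rme}$. Also $\|[\bM,W]-\partial W\|_{\F}\le2\rho_0\|W\|_{\rme}$ for every $W$. It follows that
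\[
\what\bM-\bM=T^{\HH}[\bM,T-I]\qquad\mbox{and}\qquad[\what\bM,Z]=T^{\HH}[\bM,Z]T
\]
both differ from $\partial K=(\partial K)^\circ$ by at most $C\rho_0\|K\|_{\rme}$ in the Frobenius norm. By \eqref{eq:gap}, the first term of \eqref{eq:split} is therefore at least $(\frac12-C\rho_0)\|K\|_{\rme}^2$.

Because $Q_0$ is stationary, $\langle\bS^\circ,[\bM,Z]\rangle=0$. So the modulus of the second term is
\[
|\langle\bS^\circ,[\what\bM-\bM,Z]\rangle|\le\|[\bS^\circ,Z]\|_{\F}\,\|\what\bM-\bM\|_{\F}\le C\rho_0\|K\|_{\rme}^2 .
\]
Thus \eqref{eq:split} is positive if $\rho_0$ is small enough.
\end{proof}

We can now state the theorem for an arbitrary number of blocks.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,c_1,C>0$ for which the following is true. Let $\bG$ be decomposed as in \eqref{eq:decomp}, let $\delta>0$ and $d$ be as in \eqref{eq:delta-d}, and suppose that
\begin{equation}\label{eq:hyp}
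(1+\ln d)^4\,\frac{\|\bE\|_2}{\delta}\le c_0 .
\end{equation}
Then $f$ has a local minimizer $(\check U,\check V)$ such that
\begin{enumerate}[{\rm (a)}]
\item $\displaystyle\max\{\|\check U-U\|_2,\|\check V-V\|_2\}\le36(1+\ln d)\frac{\|\bE\|_2}{\delta}<c_1$;
\item every unitary pair $(\what U,\what V)$ with $\max\{\|\what U-U\|_2,\|\what V-V\|_2\}\le c_1$ that is not equivalent to $(\check U,\check V)$ is not stationary and has a strictly larger value of $f$;
\item with $K_1$ as in \eqref{eq:K1},
\[
\|\diag(\check UU^{\HH},\check VV^{\HH})-I-K_1\|_2\le C(1+\ln d)^5\frac{\|\bE\|_2^2}{\delta^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Divide $\bG$ and $\bE$ by $\delta$, put $c_1=\rho_0/9$, and take $Q_0=u(K)$ from Lemma~\ref{lm:exist}. Since $\|u(K)-I-K\|_2\le\|K\|_2^2$, items (a) and (c) hold when $c_0$ is small. For small $c_0$, Lemma~\ref{lm:unique} also applies to $Q_0$. Every $Q$ with $\|Q-I\|_2\le c_1$ has $\|Q-Q_0\|_2\le\rho_0/3$. This gives (b) and local minimality.
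\end{proof}

An exact pair is stationary. So if the perturbed family has an exact decomposition within distance $c_1$, it is the one in the theorem.

For the rest of this section $t=2$, and no scaling is assumed. Here $f$ has a closed form, which leads to explicit constants and to all unitarily invariant norms. Put $\what\bH=\bH+\cD(\bF)$ and $\bR=\bF^\circ$, and suppose $\ud>0$. Treating the two off-diagonal blocks of $W$ separately, we get from \eqref{eq:gap} that
\begin{equation}\label{eq:gap2}
\|[\what\bH,W]\|_{\F}\ge\ud\,\|W\|_{\F}\quad\mbox{for $W\in\cA^\circ$}.
\end{equation}
Let $O_\ell$ be $U^{\HH}E_\ell V$ with its two diagonal blocks set to zero, and define $s\in\bbR^d$ by
\begin{equation}\label{eq:s}
s_j=\max\big\{\sigma_j([O_1,\ldots,O_N]),\ \sigma_j([O_1^{\HH},\ldots,O_N^{\HH}])\big\}.
\end{equation}
Then $s_1=\varepsilon$. The nonzero eigenvalues of $\Sigma=\sum_\ell R_\ell^2$ are the squared nonzero singular values of the two matrices in \eqref{eq:s}. Hence, for $k\le d$, its $2k$ largest eigenvalues sum to at most $2\sum_{j\le k}s_j^2$. Also $\|\Sigma\|_2=\varepsilon^2$ and $\tr\Sigma=2\|\bR P_1\|_{\F}^2\le2d\varepsilon^2$.

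By the theory of direct rotations \cite{daka}, every unitary $Q\in\cA$ is equivalent to $e^{\ii\Theta}$ for a Hermitian $\Theta\in\cA^\circ$ with $\|\Theta\|_2\le\pi/2$. For any such $\Theta$, the nonzero eigenvalues are the numbers $\pm\theta_j$ with $\theta_j\ne0$. We work in an eigenbasis of $\Theta$, with eigenvalues $x_a$, and put $\xi_{ab}=x_a-x_b$. The matrix $J=P_1-P_2$ commutes with $\what\bH$ and anticommutes with $\bR$ and $\Theta$. Therefore
\begin{align}
f(e^{\ii\Theta})&=\tfrac18\|[\what\bH+\bR,e^{2\ii\Theta}J]\|_{\F}^2
=\tfrac18\|(\what\bH+\bR)e^{2\ii\Theta}-e^{2\ii\Theta}(\what\bH-\bR)\|_{\F}^2\nonumber\\
&=\tfrac12\sum_{a,b}\big|\br_{ab}\cos\xi_{ab}-\ii\,\bh_{ab}\sin\xi_{ab}\big|^2,\label{eq:closed}
\end{align}
where $\bh_{ab}$ and $\br_{ab}$ are the entries of $\what\bH$ and $\bR$.

By a {\em weight\/} we mean an even, nonnegative, piecewise continuous function $\omega$ on $\bbR$. With it we associate
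\[
g(x)=\int_0^x\omega,\qquad \chi(x)=\int_0^x\sqrt\omega,\qquad \bar\omega_{ab}=\frac{g(x_a)-g(x_b)}{\xi_{ab}},
\]
where $\bar\omega_{ab}=0$ if $\xi_{ab}=0$. Since $g$ and $\chi$ are odd, $g(\Theta)$ and $\chi(\Theta)$ lie in $\cA^\circ$. By \eqref{eq:gap2}, \eqref{eq:chain}, and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:chi}
\ud^2\sum_a\chi(x_a)^2\le\sum_{a,b}(\chi(x_a)-\chi(x_b))^2|\bh_{ab}|^2,\qquad
(\chi(x_a)-\chi(x_b))^2\le\bar\omega_{ab}\,\xi_{ab}^2 .
\end{equation}
Our bounds for two blocks all come from an inequality of the form
\begin{equation}\label{eq:star}
\gamma^2\sum_a\chi(x_a)^2\le\sum_{a,b}\bar\omega_{ab}|\br_{ab}|^2\quad\mbox{for every weight $\omega$}.
\end{equation}

\begin{lemma}\label{lm:var}
Let $\theta_1=\|\Theta\|_2\le\pi/8$. Suppose that for every weight the derivative of $f(e^{\ii(\Theta+\tau g(\Theta))})$ at $\tau=0$ is nonpositive. Then \eqref{eq:star} holds with $\gamma=\ud/c$, where
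\begin{equation}\label{eq:c}
c=\Big(\frac{4\theta_1}{\sin4\theta_1}\Big)^{1/2}\le\sqrt{\pi/2}\qquad(c=1\mbox{ if }\theta_1=0).
\end{equation}
\end{lemma}

\begin{proof}
The variation keeps the eigenbasis and replaces $\xi_{ab}$ by $(1+\tau\bar\omega_{ab})\xi_{ab}$. By \eqref{eq:closed}, twice the derivative is at least
\[
\sum_{a,b}\bar\omega_{ab}\,\xi\Big((|\bh_{ab}|^2-|\br_{ab}|^2)\sin2\xi-2|\bh_{ab}||\br_{ab}|\cos2\xi\Big),\qquad \xi=|\xi_{ab}|\le2\theta_1\le\frac\pi4 .
\]
For $\xi>0$ we use
\begin{gather*}
2|\bh_{ab}||\br_{ab}|\cos2\xi\le\frac{\sin2\xi}2|\bh_{ab}|^2+\frac{2\cos^22\xi}{\sin2\xi}|\br_{ab}|^2,\\
\sin2\xi+\frac{2\cos^22\xi}{\sin2\xi}=\frac{1+\cos^22\xi}{\sin2\xi}\le\frac{1+\cos2\xi}{\sin2\xi}=\cot\xi\le\frac1\xi,
\end{gather*}
and $\frac12\sin2\xi\ge c^{-2}\xi$. They give
$0\ge\sum_{a,b}\bar\omega_{ab}\big(c^{-2}\xi_{ab}^2|\bh_{ab}|^2-|\br_{ab}|^2\big)$. Now apply \eqref{eq:chi}.
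\end{proof}

\begin{lemma}\label{lm:conseq}
If \eqref{eq:star} holds with some $\gamma>0$, then, with $\Lambda=1+\frac12\ln(4d)$,
\[
\theta_1\le\Lambda\,\frac{\varepsilon}{\gamma},\qquad \Phi(\theta)\le5\sqrt2\,\kappa_d\,\frac{\Phi(s)}{\gamma}.
\]
\end{lemma}

\begin{proof}
If $\varepsilon=0$, the weight $\omega=1$ gives $\Theta=0$. So let $\varepsilon>0$. For a convex weight we have $\bar\omega_{ab}\le\frac12(\omega(x_a)+\omega(x_b))$ and $\omega\ge\omega(0)$. Since $\sum_b|\br_{ab}|^2=\Sigma_{aa}$, \eqref{eq:star} gives
\[
2\gamma^2\sum_{j=1}^d\chi(\theta_j)^2\le\omega(0)\tr\Sigma+\sum_a(\omega(x_a)-\omega(0))\Sigma_{aa}\le2\varepsilon^2\sum_{j=1}^d\omega(\theta_j).
\]
After rescaling the argument of $\omega$, this says that the numbers $\vartheta_j=\gamma\theta_j/\varepsilon$ satisfy
\[
\sum_{j=1}^d\varphi(\vartheta_j)\le d,\qquad \varphi=\chi^2-\omega+1,
\]
for every convex weight. Let $\tau_0=\frac12\ln(4d)$. Take $\omega=\cosh^2$ on $[-\tau_0,\tau_0]$, continued by its tangent lines. Then $\varphi=0$ on $[0,\tau_0]$, and for $v>0$
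\[
\varphi'(\tau_0+v)\ge2(\sinh\tau_0+v\cosh\tau_0)\cosh\tau_0-2\sinh\tau_0\cosh\tau_0=2v\cosh^2\tau_0\ge2vd .
\]
So $\varphi\ge0$ and $\varphi(\tau_0+v)\ge v^2d$. This forces $\vartheta_1\le\tau_0+1=\Lambda$.

Next extend $\theta$ and $s$ by zeros, fix $k\ge1$, and let $\omega$ be the indicator function of $\{|x|>\theta_{k+1}\}$. Now $\bar\omega_{ab}\le\omega(x_a)+\omega(x_b)$, and $\omega(x_a)=1$ for at most $2\min\{k,d\}$ indices $a$. By \eqref{eq:star} and Ky Fan's maximum principle,
\[
2\gamma^2\sum_{j\le k}(\theta_j-\theta_{k+1})^2\le2\sum_a\omega(x_a)\Sigma_{aa}\le4\sum_{j\le k}s_j^2 .
\]
Apply Lemma~\ref{lm:seq} to $\gamma\theta/\sqrt2$.
\end{proof}

\begin{theorem}\label{thm:two}
Let $\bG$ be decomposed as in \eqref{eq:decomp} with $t=2$. Let $\ud$ and $\varepsilon$ be as in \eqref{eq:two}, suppose $\ud>0$, and put $\Lambda=1+\frac12\ln(4d)$.
\begin{enumerate}[{\rm (a)}]
\item Every stationary pair with $\theta_1\le\pi/8$ satisfies, for every unitarily invariant norm,
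\begin{equation}\label{eq:twobounds}
\theta_1\le c\,\Lambda\,\frac{\varepsilon}{\ud},\qquad \Phi(\theta)\le9\,\kappa_d\,\frac{\Phi(s)}{\ud},
\end{equation}
where $c$, $\kappa_d$, and $s$ are given by \eqref{eq:c}, \eqref{eq:kappa}, and \eqref{eq:s}.
\item If $\Lambda\varepsilon/\ud\le0.3$, then $f$ has a local minimizer with $\theta_1<\pi/8$, which minimizes $f$ among all pairs with $\theta_1\le\pi/8$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item (a) follows from Lemmas~\ref{lm:var} and \ref{lm:conseq}, because $5\sqrt2\,c\le5\sqrt\pi<9$.

For (b), let $\Theta$ minimize $f(e^{\ii\Theta})$ over the compact set of Hermitian $\Theta\in\cA^\circ$ with $\|\Theta\|_2\le\pi/8$. For every weight, $\Theta-\tau g(\Theta)$ stays in this set when $\tau>0$ is small. So the hypothesis of Lemma~\ref{lm:var} holds, and Lemma~\ref{lm:conseq} gives $\theta_1\le0.3\sqrt{\pi/2}<\pi/8$. Since $\theta_1$ depends continuously on the pair, $e^{\ii\Theta}$ is a local minimizer over all unitary pairs.
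\end{proof}

\section{Discussions}\label{sec:disc}
Unlike Theorem~\ref{thm:ltz}, our theorems contain factors that grow with $d$. We now show that such factors are needed already for two matrices, even if only one is perturbed and the perturbed pair of matrices has an exact decomposition. The idea is to let a large diagonal $G_1$ confine the rotations to a commuting set, on which $G_2$ acts like a weighted graph. The lower bounds thus concern estimates that, like Stewart's, do not involve $\|\bG\|_2$. Appending zero matrices extends them to every $N\ge2$.

\begin{lemma}\label{lm:real}
Let $A=A^{\HH}$ and $B$ be in $\bbC^{r\times r}$. For $v\in\bbC^r$ put $D_v=\diag(v)$ and
\[
L(v)=\begin{bmatrix}D_vA-AD_v\\ -BD_v\end{bmatrix}.
\]
Suppose that $\|L(v)\|_{\F}\ge\delta_0\|v\|_2$ for all $v$. Let $0<\delta_1<\delta_0$, and let $x\in\bbR^r$ be nonnegative and nonzero. Then there is $\bG=(G_1,G_2)$ with $t=2$, $m_1=n_1=r$, and $\delta\ge\delta_1$ with the following property. For $0\le\tau\le\pi/(2\max_jx_j)$ there are a perturbation and an exact pair, continuous in $\tau$ and starting from $\bE=0$ and $(U,V)$, whose angles are the numbers $\tau x_j$, each taken twice, and for which
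\[
E_1=0,\qquad \|E_2\|_{\UI}\le\tau\|\diag(L(x),L(x))\|_{\UI}
\]
in every unitarily invariant norm.
\end{lemma}

\begin{proof}
Take $U=V=I_{3r}$ and
\[
G_1=\mu\diag(1,\ldots,r,\,1,\ldots,2r),\qquad G_2=\diag\Big(A,\begin{bmatrix}A&B^{\HH}\\ B&0\end{bmatrix}\Big).
\]
The term $\ell=1$ in \eqref{eq:delta} is $\mu^2$ times a nonnegative form that vanishes only for $X=Y=\big[\begin{smallmatrix}D_v\\0\end{smallmatrix}\big]$. For such $X$ and $Y$, the term $\ell=2$ equals $2\|L(v)\|_{\F}^2\ge\delta_0^2(\|X\|_{\F}^2+\|Y\|_{\F}^2)$. By compactness, $\delta\ge\delta_1$ for large $\mu$.

Let $X=\big[\begin{smallmatrix}D_x\\0\end{smallmatrix}\big]$ and $Z=\big[\begin{smallmatrix}0&-X^{\HH}\\X&0\end{smallmatrix}\big]$. Put $\wtd G_\ell=e^{\tau Z}G_\ell e^{-\tau Z}$ and $\check U=\check V=e^{\tau Z}$. This pair is exact and has the stated angles. Finally,
\[
E_\ell=\int_0^\tau e^{\sigma Z}[Z,G_\ell]e^{-\sigma Z}d\sigma,\qquad [Z,G_1]=0,\qquad [Z,G_2]=\begin{bmatrix}0&L(x)^{\HH}\\ L(x)&0\end{bmatrix}.\qedhere
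\]
\end{proof}

In these examples $\|\bE\|_2=\|E_2\|_2$ and $\Phi(s)\le\|E_2\|_{\UI}$. If $\delta_0\le1$, then $r$ can be increased at will, by passing to $\diag(A,0)$ and $\diag(B,I)$ and extending $x$ by zeros.

\begin{lemma}\label{lm:levels}
Let $\rho>1$, $k_0=0$, and let $k_1,\ldots,k_q$ be positive integers with $k_{j+1}\ge\rho^2k_j$. Split the indices $1,\ldots,r$, where $r=\sum_{j=1}^q(k_{j-1}+k_j)$, into consecutive groups of sizes $k_{j-1}+k_j$. There are $A$ and $B$ as in Lemma~\ref{lm:real} with $\delta_0=1-1/\rho$ and the following property. If $x$ equals $w_j$ on the $j$th group, where $w_1\ge\cdots\ge w_q\ge0$, then the singular values of $L(x)$ are $w_j-w_{j+1}$ with multiplicity $2k_j$ for $j<q$, and $\sqrt2\,w_q$ with multiplicity $k_q$.
\end{lemma}

\begin{proof}
Split the unitary Fourier matrix of order $k_{j-1}+k_j$ into its first $k_{j-1}$ columns $\Psi_j^-$ and its last $k_j$ columns $\Psi_j^+$. Let the only nonzero blocks of $A$ be $A_{j+1,j}=A_{j,j+1}^{\HH}=\Psi_{j+1}^-(\Psi_j^+)^{\HH}$ for $j<q$. Let $B$ be zero except for the submatrix $\sqrt2\,(\Psi_q^+)^{\HH}$ in its first $k_q$ rows and the columns of the last group. In the basis of Fourier vectors, $A$ interchanges the columns of $\Psi_j^+$ with those of $\Psi_{j+1}^-$ and annihilates those of $\Psi_q^+$, which are the only ones that $B$ does not annihilate. This gives the singular values.

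All rows of $A_{j+1,j}$ have equal length, as do all its columns, and $\|A_{j+1,j}\|_{\F}^2=k_j$. Let $\bar v_j$ be the root mean square of $v$ on the $j$th group, and $\bar v_{q+1}=0$. By the triangle inequality, the $(j+1,j)$ block of $D_vA-AD_v$ has Frobenius norm at least $\sqrt{k_j}\,|\bar v_j-\bar v_{j+1}|$, and so does the $(j,j+1)$ block. Also $\|BD_v\|_{\F}^2=2k_q\bar v_q^2$. Put $a^2=\sum_jk_j\bar v_j^2$ and $b^2=\sum_jk_j\bar v_{j+1}^2$ with $a,b\ge0$. Then $b\le a/\rho$ and $\|v\|_2^2=a^2+b^2\le2a^2$, so
\[
\|L(v)\|_{\F}^2\ge2\sum_{j=1}^qk_j(\bar v_j-\bar v_{j+1})^2\ge2(a-b)^2\ge(1-1/\rho)^2\|v\|_2^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $N=t=2$ and $m_1=n_1=r$, so that $d=2r$. In each of the following cases there are a family $\bG$ with $\delta>0$ and a continuous path of perturbations with $E_1=0$ and of exact pairs, starting from $\bE=0$ and $(U,V)$, along which $\theta_1$ runs from $0$ to $\pi/2$ and the stated inequality holds.
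\begin{enumerate}[{\rm (a)}]
\item For any $\sigma<1/2$ and all sufficiently large $r$: $\ \theta_1\ge\sigma\ln r\,\|\bE\|_2/\delta$.
\item For any $r$ and any unitarily invariant norm: $\ \Phi(\theta)\ge c_2\,\kappa_d\,\|E_2\|_{\UI}/\delta$, where $c_2>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose $\rho>1$ and $\delta_1<1-1/\rho$ with $\delta_1/(2\ln\rho)>\max\{\sigma,0\}$. This is possible because $(1-1/\rho)/\ln\rho\to1$ as $\rho\to1$. Let $k_1=1$ and $k_{j+1}=\lceil\rho^2k_j\rceil$, so that $k_j\le\rho^{2j}/(\rho^2-1)$. The largest $q$ for which the groups of Lemma~\ref{lm:levels} fit into $r$ indices satisfies $q\ge\ln r/(2\ln\rho)-O(1)$ as $r\to\infty$. Take $w_j=q-j$. Then $\|L(x)\|_2=1$, and Lemma~\ref{lm:real} gives $\|\bE\|_2\le\tau$, $\theta_1=(q-1)\tau$, and $\delta\ge\delta_1$.

(b) The sequence $\kappa_k$ is nondecreasing, $\kappa_k\ge1$, and $\kappa_{2k}\le4\kappa_k$. To see the last inequality, note that a nonnegative nonincreasing vector in $\bbR^{2k}$ has at most twice the norm of its first half, and that $\sum_{j=k+1}^{2k}s_j/j\le s_k$. Hence $\alpha_{2k}\le2\alpha_k$ and $\beta_{2k}\le2(\beta_k+1)$.

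Let $q$ be the largest integer with $3\cdot2^{q-1}-2\le r$, and let $d'=2^q-1$. Then $d'\le r\le3d'$, so $\kappa_d\le64\kappa_{d'}$. In Lemma~\ref{lm:real} we have $\Phi(\theta)\ge\tau\Phi(x)$ and $\|E_2\|_{\UI}\le2\tau\|L(x)\|_{\UI}$. So it suffices to give two examples of order at most $r$, with $1-1/\sqrt2\le\delta_0\le1$, in which $\Phi(x)/\|L(x)\|_{\UI}$ is at least $\alpha_{d'}$ and $\beta_{d'}/4$, respectively. In the rest of the proof, $s$ denotes a vector from \eqref{eq:kappa}.

Let $y$ and $s$ attain $\alpha_{d'}$. There is $x\ge y$ such that $(x_j^2)$ is majorized by $(s_j^2)$, and by the Schur--Horn theorem some positive semidefinite matrix has diagonal $(x_j^2)$ and eigenvalues $(s_j^2)$ \cite[5.A.9 and 9.B.2]{moa}. Its square root is $BD_x$ for some $B$ with columns of unit length. With $A=0$ we get $\delta_0=1$, $\|L(x)\|_{\UI}=\Phi(s)$, and $\Phi(x)\ge\alpha_{d'}\Phi(s)$.

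Now let $s$ attain $\beta_{d'}$. Use Lemma~\ref{lm:levels} with $\rho=\sqrt2$, $k_j=2^{j-1}$, and $w_j=\sum_{i=j}^qs_{2^{i-1}}$. An index $k$ with $2^{j-1}\le k<2^j$ lies in one of the first $j$ groups, so $x_k\ge w_j\ge z_k$. Thus $\Phi(x)\ge\beta_{d'}\Phi(s)$. For the same $k$, put $v_k=s_{2^{j-1}}\le s_{\lceil k/2\rceil}$. The singular values listed in Lemma~\ref{lm:levels} give $\|L(x)\|_{\UI}\le2\Phi(v)\le4\Phi(s)$.
\end{proof}

As $\bE\to0$ along these paths, $\ud\to\delta$ and $c\to1$. Hence the coefficient $\frac12$ in $\Lambda$ cannot be lowered, and the factor $\kappa_d$ in \eqref{eq:twobounds} is optimal up to an absolute constant. In particular, a unitarily invariant norm admits a dimension-free bound of the form \eqref{eq:twobounds} for several matrices if and only if $\sup_d\kappa_d<\infty$. For one matrix, every such norm does \cite{ltz}.

\begin{corollary}\label{cor:schatten}
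Let $N\ge2$, $t=2$, and $m_1=n_1=r$. For the Schatten $p$-norm, the best factor in the second bound of \eqref{eq:twobounds} is, up to absolute constants, $r^{1/p-1/2}$ if $1\le p\le2$ and $\min\{p,1+\ln r\}$ if $2\le p\le\infty$.
\end{corollary}

\begin{proof}
By weak majorization, $\alpha_d=1$ for $p\ge2$. For $p\le2$, comparison with the Euclidean norm and the choice $s=(1,0,\ldots,0)$ give $\alpha_d=d^{1/p-1/2}$. The dual Hardy inequality gives $\beta_d\le p$. The row and column sums of the map $s\mapsto z(s)$ give $\beta_d\le1+\ln d$. For $s=(1,\ldots,1)$ and $v=\min\{p,\ln d\}$, at least $de^{-v}/2$ entries of $z(s)$ are at least $v$, so $\beta_d\ge v/(2e)$.
\end{proof}

\begin{remark}\label{rk:need}
The hypothesis \eqref{eq:hyp} needs at least one logarithm. Stop the path of Theorem~\ref{thm:sharp}(a) at $\theta_1=2c_1$, where $\|\bE\|_2=O(\delta/\ln r)$. The exact pair $Q_0$ has $\|Q_0-I\|_2\le2c_1$ and, after scaling, satisfies the assumptions of Lemma~\ref{lm:unique} with $\bS=0$. Any $Q$ with $\|Q-I\|_2\le c_1$ is within $3c_1=\rho_0/3$ of $Q_0$. It is not equivalent to $Q_0$, since the sine of its largest angle is at most $c_1<\sin2c_1$. So there is no stationary pair at all within distance $c_1$ of $(U,V)$.
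\end{remark}

For exact decompositions we can locate the critical size of the perturbation asymptotically. Fix $N\ge2$. Consider all families with $t=2$, $m_1=n_1=r$, and $\delta>0$, and all continuous paths of perturbations and exact pairs that start from $\bE=0$ and $(U,V)$ and reach $\theta_1=\pi/2$. At that point Stewart's representation of the perturbed subspaces as graphs over the original ones breaks down. Let $\zeta_r$ be the infimum, over all these paths, of the largest value of $\|\bE\|_2/\delta$ on the path.

\begin{theorem}\label{thm:critical}
For every $N\ge2$, $\ \lim_{r\to\infty}\zeta_r\ln r=\pi$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:sharp}(a) gives $\limsup\zeta_r\ln r\le\pi$. For the converse we may therefore restrict attention to paths on which $\|\bE\|_2\le4\delta/\ln r$. Fix $\theta_*\in(\pi/4,\pi/2)$ and take a point of the path where $\theta_1=\theta_*$. Since $f=0$, \eqref{eq:closed} gives $|\bh_{ab}|=|\br_{ab}||\cot\xi_{ab}|$ whenever $\xi_{ab}\ne0$. Substitute this into \eqref{eq:chi}. A term with $|\xi_{ab}|\le\pi/2$ is at most $\bar\omega_{ab}|\br_{ab}|^2$. The other terms have $\pi/2<|\xi_{ab}|\le2\theta_*$, so their sum is at most
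\[
\cot^2(2\theta_*)\sum_{a,b}2\big(\chi(x_a)^2+\chi(x_b)^2\big)|\br_{ab}|^2\le4\varepsilon^2\cot^2(2\theta_*)\sum_a\chi(x_a)^2 .
\]
Thus \eqref{eq:star} holds with $\gamma^2=\ud^2-4\varepsilon^2\cot^2(2\theta_*)=(1-o(1))\delta^2$. By Lemma~\ref{lm:conseq}, $\theta_*\le(\frac12+o(1))\ln r\,\|\bE\|_2/\delta$. Hence $\liminf\zeta_r\ln r\ge2\theta_*$. Now let $\theta_*\to\pi/2$.
\end{proof}

We close with Hermitian joint block diagonalization, where a single unitary matrix acts on both sides.

\begin{corollary}\label{cor:herm}
Let $\bH$ and $\bF$ be any families of Hermitian matrices in $\bbC^{n\times n}$. Let $P_1,\ldots,P_t$, $t\ge2$, be nonzero orthogonal projectors that sum to $I$ and commute with all $H_\ell$. Put $d=\rank(I-P_t)$, and suppose that \eqref{eq:gap} holds for some $\delta>0$ with $\cA=\bbC^{n\times n}$. If $(1+\ln d)^4\|\bF\|_2\le c_0\delta$, then, up to equivalence, $\|(Q^{\HH}(\bH+\bF)Q)^\circ\|_{\F}^2$ has exactly one stationary unitary $Q$ with $\|Q-I\|_2\le c_1$. It is a local minimizer, and it has a representative with
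\[
\|Q-I\|_2\le36(1+\ln d)\frac{\|\bF\|_2}{\delta},\qquad \|Q-I-K_1\|_2\le C(1+\ln d)^5\frac{\|\bF\|_2^2}{\delta^2}.
\]
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:main} uses the special form of $H_\ell$ and $F_\ell$ only to obtain \eqref{eq:gap} and to check membership in $\cA$. The former is now assumed and the latter is automatic.
\end{proof}

For example, let $H_\ell=\diag(\mu_{1\ell},\ldots,\mu_{n\ell})$ and let all blocks be $1\times1$. Then $\delta$ is the least Euclidean distance between the joint eigenvalues $\mu_a=(\mu_{a\ell})_\ell$, and
\[
(K_1)_{ab}=-\frac{\sum_\ell(\mu_{a\ell}-\mu_{b\ell})(F_\ell)_{ab}}{\|\mu_a-\mu_b\|_2^2}\qquad(a\ne b)
\]
is Cardoso's first-order term \cite{card}. Corollary~\ref{cor:herm} supplies a range of validity and a remainder for it. For fixed $N$ and Gaussian noise with entries of size $\sigma$, the spectral and Frobenius norms of $\bF$ are of order $\sigma\sqrt n$ and $\sigma n$. The corollary then allows $\sigma$ of order $\delta/(\sqrt n\ln^4n)$, whereas a condition that $\|\bF\|_{\F}/\delta$ be small requires order $\delta/n$.

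\section{Concluding Remarks}\label{sec:concl}
For one matrix, Stewart's theorem carries over to all unitarily invariant norms at the price of a constant \cite{ltz}. For two or more matrices the price in the spectral norm is a logarithm of the block size. Theorem~\ref{thm:main} establishes this for the least-squares decomposition with any number of blocks under condition \eqref{eq:hyp}, together with existence and local uniqueness. For two blocks, the first of them square, Theorems~\ref{thm:two}, \ref{thm:sharp}, and \ref{thm:critical} give the leading constant, the order of the factor in every unitarily invariant norm, and the critical size of perturbations that keep an exact decomposition.

The results are local, and we make no claim that the local minimizer is a global one. Two questions remain open: whether the fourth power in \eqref{eq:hyp} can be reduced to the first, and whether the second bound in \eqref{eq:twobounds} has an analogue for arbitrarily many blocks.

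\end{document}
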